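# The price of moving thresholds: sharp bounds for upgrading and downgrading errors in ordinal regression

Claude

*Autonomous unpublished manuscript*

**Abstract** When upgrading and downgrading errors have different and unknown costs, it is customary to train one score function and move its thresholds afterwards. This strategy is known to generate all the Pareto-optimal pairs of margins. We determine how well it does for the errors themselves, against a competitor who retrains the linear score for each cost. The ranks may depend on the predictors in an arbitrary way, provided that no rank has probability close to one. For log-concave predictors and cost ratio λ, the score that is best for equal costs loses a factor O(1 + log λ), whatever the dimension and the number of ranks. In the worst case no score does better, and allowing a number of scores of order log λ / log log λ does not help. We obtain the exact order of the loss for every class of κ-concave distributions with −1 ≤ κ ≤ 1/2, a scale running from Cauchy tails to uniform distributions on convex bodies. The upper bound extends to asymmetric, rank-dependent costs. In the log-concave case a suitable score can be found in polynomial time.

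**Keywords** Multiobjective optimization · Ordinal regression · ROC curve · Cost-sensitive classification · Concave measures

## 1 Introduction

A classifier for ranked classes can place an object too high (an *upgrading error*) or too low (a *downgrading error*). The relative cost of the two is seldom known at training time. The analyst would therefore like to see the Pareto frontier of the two error rates. What is usually computed instead is an ROC-type curve: one score function is trained, and only its thresholds are varied.

Carrizosa and Martin-Barragan (2011) gave a justification of this practice. They replaced the two errors by two margins and proved that, for the Euclidean norm, the Pareto-optimal classifiers are translations of one another. Margins, however, are a surrogate. For the errors, Pareto-optimal hyperplanes in general rotate as the costs change. The question behind their work thus remains: *how much is lost, in errors, by never retraining the score?*

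If one error costs λ ≥ 1 times as much as the other, the best classifier for equal costs is trivially within a factor λ of the optimum. We show that moving its thresholds reduces this factor to the order of a function ψ_κ(λ), where κ measures the concavity of the distribution of the predictors (Table 1). No model is assumed for the ranks given the predictors. The constant depends only on how far the most frequent rank is from having probability one.

**Table 1** The price of moving thresholds

| Example of distribution | κ | ψ_κ(λ) |
|---|---|---|
| Uniform on a convex body in ℝ^p | 1/p | at most min{p, 1 + log λ} |
| Log-concave | 0 | 1 + log λ |
| Student, ν ≥ 1 degrees of freedom | −1/ν | 1 + (ν+1)(λ^{1/(ν+1)} − 1) |

For each κ the order is optimal over the class of κ-concave distributions, even if the score is chosen with full knowledge of the distribution. The same score also serves for costs that are asymmetric and depend on the pair of ranks. This is the setting that Carrizosa and Martin-Barragan (2011) proposed for further research.

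Earlier work is discussed in Sect. 2, and the model is set up in Sect. 3. Sections 4 and 5 contain the upper and lower bounds, and Sect. 6 the algorithm. The examples of Sect. 7 show the role of each hypothesis. Conclusions follow, and the proofs are collected in the Appendix.

## 2 Moving thresholds versus retraining. Review of the literature

With two classes, thresholding the true posterior probability is optimal for all costs (see Elkan 2001). One linear score therefore suffices when the posterior is a monotone function of it, as in the single-index models of Kalai and Sastry (2009). Outside such models this fails. The admissible linear rules for two normal populations with different covariances have different directions (Anderson and Bahadur 1962), and Bach et al. (2006) improve ROC curves by retraining for each cost.

Recent work on omniprediction also asks for one predictor serving many losses. Hu et al. (2025) use several linear scores, and Bateni et al. (2026) show that one suffices for two classes. Their losses are convex matching losses, and their guarantees do not compare error rates with those of the best hyperplane.

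The closest technical work concerns halfspaces under log-concave distributions. Balcan and Long (2013) show that two nearby homogeneous halfspaces disagree mostly inside a thin band. For two ranks and κ = 0, an upper bound of our order could also be derived from estimates of that kind. Adding such estimates over the thresholds would cost a factor R, which we avoid by a covering argument. Our replacement for the band estimate is an extrapolation by concavity, in the spirit of the lemma of Borell (1974).

Localization to a band is the basis of the constant-factor learning algorithms of Awasthi et al. (2017) and Diakonikolas et al. (2022). Section 6 combines it with the pairwise differences of Herbrich et al. (1999). Wang et al. (2025) give a related guarantee for the squared loss and Gaussian predictors.

## 3 Errors, costs and concave distributions

An object is a random pair (X,Y), where X ∈ ℝ^p has a density, p ≥ 2, and Y ∈ {1,…,R}. A *classifier* is a rule

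$$h(x)=1+\sharp\{j:\ \omega^\top x\ge\beta^j\},\qquad \omega\ne0,\quad -\infty\le\beta^1\le\dots\le\beta^{R-1}\le+\infty .$$

We write ℋ(ω) for the classifiers with score ω, and ℋ for all classifiers. The upgrading, downgrading and total errors are

$$U(h)=P(h(X)>Y),\qquad D(h)=P(h(X)<Y),\qquad e(h)=U(h)+D(h).$$

Carrizosa and Martin-Barragan (2011) divide U and D by P(Y ≠ R) and P(Y ≠ 1), which only rescales the axes. We use the V-shaped costs of Li and Lin (2007).

**Definition 1** A *cost matrix* is a nonzero matrix W, where W(i,r) is the cost of giving rank r to an object of rank i, such that W(i,i) = 0 and W(i,r) does not decrease as r moves away from i. We put

$$L_W(h)=E\,W(Y,h(X)),\qquad M=\max_{i,r}W(i,r),\qquad H=\min_r\max_iW(i,r).$$

Thus H is the worst cost of the safest rank. For λ ≥ 1, both L_λ = λU + D and U + λD have M = λ and H = 1. The minima of L_W over ℋ(ω) and over ℋ are attained, by continuity and compactness.

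**Definition 2** The vector X is *κ-concave* if its law μ satisfies

$$\mu((1-r)A_0+rA_1)\ge\big((1-r)\mu(A_0)^\kappa+r\mu(A_1)^\kappa\big)^{1/\kappa}\tag{1}$$

for 0 < r < 1 and all Borel sets A₀, A₁ of positive measure. For κ = 0 the right-hand side is the weighted geometric mean, and X is called *log-concave*.

The property passes to linear images and to smaller values of κ. By Borell (1975), a law with a density on ℝ^n is κ-concave, for κ ≤ 1/n, if and only if some version of the density is κ/(1−nκ)-concave. In particular, a (−1)-concave law in the plane has density V^{−3}, with V: ℝ² → (0,∞] convex.

Throughout, −1 ≤ κ ≤ 1/2. For k ≥ 0 and λ ≥ 1 define

$$\tau(k)=(1-\kappa k)_+^{1/\kappa},\qquad \psi_\kappa(\lambda)=\min_{k\ge0}\{k+\lambda\tau(k)\},\tag{2}$$

with τ(k) = e^{−k} when κ = 0. The function τ is convex, τ′ = −τ^{1−κ}, and τ(k) ≤ 1/(1+k). The minimizer k_λ in (2) therefore solves τ(k_λ)^{1−κ} = 1/λ, and

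$$\psi_\kappa(\lambda)=1+(1-\kappa)k_\lambda=1+\int_1^\lambda x^{-1/(1-\kappa)}dx\ \le\ 2\sqrt\lambda .\tag{3}$$

The letters c and C denote positive absolute constants. The letter K denotes a constant depending only on a parameter q ∈ (0,1/2]. Their values may change from line to line.

## 4 Simultaneous approximation of both errors. The upper bound

Let X be κ-concave, and let s and t be two nonzero linear scores of X, with distribution functions F and G. Then S = F(s) and T = G(t) are uniform on [0,1]. Up to null sets, a threshold on s is the same as a *level* for S, and levels outside (0,1) correspond to infinite thresholds. Put

$$a(u)=P(S\ge u,\ T<u),\qquad A=\sup_u a(u).$$

For u,v ∈ [0,1],

$$P(S<v,\ T\ge u)=v-u+P(S\ge v,\ T<u),\tag{4}$$

and the inequality ≤ remains true for v > 1. In particular, a(u) = P(S < u, T ≥ u). Considering v ≤ u and v ≥ u separately gives

$$a(u)\le P(\{S\ge v\}\,\triangle\,\{T\ge u\})\quad\text{for every }v.\tag{5}$$

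Finally, a is 1-Lipschitz on [0,1], because u − a(u) = P(S < u, T < u) is nondecreasing and 2-Lipschitz.

The first lemma says how fast one kind of disagreement disappears as a threshold is raised.

**Lemma 3** *Let u > 0, k ≥ 0 and b ≥ a(u), with u ≥ 8(k+1)b. Then*

$$P(S\ge u+8kb,\ T<u)\le b\,\tau(k).$$

The proof is given in Appendix A.1.

Lemma 3 does not cover very low levels. These are controlled by any one central threshold.

**Lemma 4** *If q ≤ u ≤ 1−q, then A ≤ K·P({S ≥ v} △ {T ≥ u}) for every v.*

The proof is given in Appendix A.2.

Next we move all the thresholds at once, with a bound that does not depend on their number.

**Proposition 5** *Let h₀ have score s and levels v₁ ≤ … ≤ v_{R−1}, and let h have score t and levels u₁ ≤ … ≤ u_{R−1}. Put d = P(h₀ ≠ h) and N = 300(d + A). For every k ≥ 0 there are levels u′₁,…,u′_{R−1} such that*

$$P\Big(\bigcup_j\{S\ge u_j',\,T<u_j\}\Big)\le N\tau(k),\qquad P\Big(\bigcup_j\{S< u_j',\,T\ge u_j\}\Big)\le N(k+1).\tag{6}$$

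The proof is given in Appendix A.3.

We can now state the main result.

**Theorem 6** *Let X be κ-concave, and suppose that no rank has probability above 1−q. Let h₀ ∈ ℋ(ω) and h ∈ ℋ be arbitrary, and put ē = e(h₀) + e(h).*

(i) *For every k ≥ 0 there is h′ ∈ ℋ(ω) with*

$$U(h')\le U(h)+K\tau(k)\,\bar e,\qquad D(h')\le D(h)+K(k+1)\,\bar e .$$

*The same holds with U and D exchanged.*

(ii) *For every cost matrix W there is h′ ∈ ℋ(ω) with*

$$L_W(h')\le L_W(h)+K\,H\,\psi_\kappa(M/H)\,\bar e .$$

The proof is given in Appendix A.4.

If every error costs at least 1, then e(h) ≤ L_W(h). Taking h optimal for W gives the following.

**Corollary 7** (One score for all costs) *Under the hypotheses of Theorem 6, let h₀ ∈ ℋ(ω) satisfy e(h₀) ≤ ρ min_ℋ e, with ρ ≥ 1. Then, for all cost matrices with off-diagonal entries at least 1,*

$$\min_{\mathcal H(\omega)}L_W\ \le\ K\rho\,H\,\psi_\kappa(M/H)\ \min_{\mathcal H}L_W .$$

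*For λU + D and for U + λD the factor is Kρψ_κ(λ).*

The way h₀ was trained plays no role. A support vector machine whose total error is near the minimum receives the guarantee for all costs.

Part (i) of Theorem 6 applies to every point of the Pareto frontier, including points that minimize no weighted sum. For instance, let X be uniform on a convex body and let h₀ minimize e. Then τ(p) = 0. Hence, for every attainable pair (U,D) with U ≤ D, moving the thresholds of h₀ gives errors at most (U, KpD). The smaller error does not increase at all.

## 5 The lower bound: other scores and several scores

One might hope to gain by choosing the score differently, or by retraining for a few costs.

**Theorem 8** *There is an absolute constant c > 0 with the following property. Let n ≥ 1 and ψ_κ(λ) ≥ 1/c. There is a distribution with p = R = 2, X κ-concave and both ranks of probability at least 1/4, such that for any scores ω₁,…,ω_n some ratio*

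$$1\le\lambda'\le\lambda\,(2\psi_\kappa(\lambda))^{2n-2}$$

*satisfies*

$$\min_{i}\ \min_{\mathcal H(\omega_i)}L_{\lambda'}\ >\ c\,\psi_\kappa(\lambda)\ \min_{\mathcal H}L_{\lambda'} .$$

The proof is given in Appendix A.5.

Fix q ≤ 1/4. Define the *price of n scores* as the infimum of the factors ρ such that every distribution covered by Theorem 6 admits n scores which, between them, come within a factor ρ of min_ℋ L_λ for all 1 ≤ λ ≤ M.

**Corollary 9** (Exact order of the price) *Up to constants depending only on q:*

(i) *the price of one score is ψ_κ(M);*

(ii) *for κ = 0, the price of n scores is 1 + log M whenever 1 ≤ n ≤ 1 + log M / (4 log(2 + log M)).*

The upper bounds follow from Corollary 7. The lower bounds follow from Theorem 8, with λ = M in (i) and λ = √M in (ii). They are trivial when ψ_κ(λ) < 1/c.

## 6 Finding the score. The log-concave case

Corollary 7 needs only an approximate minimizer of the total error. One can be computed efficiently.

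**Theorem 10** *Fix q. Let X be log-concave, and let ranks 1 and R each have probability at least q. There is an algorithm, with sample size and running time polynomial in p, R and 1/ε, that with probability at least 0.9 returns a classifier h₀ such that*

$$e(h_0)\le K\min_{\mathcal H}e+\varepsilon .$$

*If it is only assumed that no rank has probability above 1−q, the same holds with KR in place of K.*

The proof is given in Appendix A.6.

For a fixed score, the empirically best thresholds are found by dynamic programming (Lin and Li 2006). A sample of size polynomial in R and M/ε estimates the costs of all threshold choices within ε. Together with Theorem 6, one training run therefore gives cost at most

$$K(1+\log\lambda)\min_{\mathcal H}L_\lambda+\varepsilon\qquad\text{for all }1\le\lambda\le M,$$

in time polynomial in p, R and M/ε. Under the weaker assumption on the ranks, K is again replaced by KR.

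## 7 Illustrative examples

*Example 11* (A dominant rank) The hypothesis on q cannot be dropped, even for κ = 1/2, where ψ_κ ≤ 2. Let X be uniform on [0,m]², with m large, and measure errors by area. Rank 1 consists of the triangle x₁ + x₂ < 1 and a subset E of [m/2, m/2+1] × [0,1/4] of area 1/m. All other points have rank 2.

The line x₁ + x₂ = 1 has L₁ = 1/m. The line x₁/m + x₂ = 1 has L_λ ≤ m/2 for every λ. If a score attains L₁ below a small absolute constant, its two coefficients are positive and have ratio in [1/2,2]. Such a score either misranks all of E, or gives rank 1 to a triangle of area at least m²/16. At λ = m³ it therefore costs at least m²/16 − 1. Hence every score loses a factor of order m, either at λ = 1 or at λ = m³.

*Example 12* (A common translation) Carrizosa and Martin-Barragan (2011) shift all thresholds by the same amount. For R = 2 this gives all of ℋ(ω), but for large R it is not enough. Let X be uniform on [0,R] × [0,1] and Y = ⌈x₁⌉, except that on a thin strip 1 < x₁ < 1+η the rank is 1 with probability 1/3.

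The score x₁ with thresholds 1,…,R−1 minimizes e. Raising the first threshold by η gives U = 0 and D = 2η/(3R). A common shift below η/2 leaves U ≥ η/(6R), and any other common shift gives D ≥ (R−2)η/(2R). Common shifts thus lose a factor at least min{λ, 3(R−2)}/4.

*Example 13* (The factor H) Let X be uniform on [−1,1]², with three ranks separated by the lines x₁ = −1/3 and x₁ = 1/3 + θx₂, for small θ > 0. For j = 1,2, let W_j charge H ≥ 1 for errors across boundary j, and 1 for other errors. Each W_j has optimal cost O(θ). Any score makes an angle of order at least θ with one of the two normals, and then costs at least cHθ for the corresponding matrix. So the factor H in Corollary 7 is necessary.

## 8 Conclusions

Moving the thresholds of one score is exactly Pareto-optimal for margins. For errors it is optimal up to a factor of exact order ψ_κ(λ), for arbitrary ranks and independently of p and R. Under log-concavity, very unequal costs are thus cheap to accommodate after training. Very unequal class sizes are not, and with many ranks the thresholds must be moved separately.

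Some questions are not settled here. We have not found the sharp dependence on q, nor the exact price for particular distributions such as the normal. We also do not know whether the factor R in the last part of Theorem 10 can be removed.

## Appendix: Proofs of the results

### A.1 Proof of Lemma 3

The cases b = 0 and u ≥ 1 are trivial. Otherwise choose α₋ < α₀ with F(α₋) = u − 2b and F(α₀) = u, and set α₊ = α₀ + 2k(α₀ − α₋). Then

$$\alpha_0=\tfrac{2k}{1+2k}\,\alpha_-+\tfrac1{1+2k}\,\alpha_+ .$$

Let φ(α) = P(s ≥ α, T < u). We have φ(α₀) = a(u) ≤ b, and φ(α₋) ≥ 2b by (4).

The sets defining φ are intersections of two halfspaces. The Minkowski combination of those for α₋ and α₊, with the above weights, lies in the one for α₀. If φ(α₊) > 0, then (1) gives

$$b\ge\Big(\tfrac{2k}{1+2k}(2b)^\kappa+\tfrac1{1+2k}\varphi(\alpha_+)^\kappa\Big)^{1/\kappa}.$$

Solving for φ(α₊), we get

$$\varphi(\alpha_+)\le b\,\tau\Big(2k\,\frac{2^\kappa-1}{\kappa}\Big)\le b\,\tau(k),$$

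because (2^κ − 1)/κ ≥ 1/2 for κ ≥ −1. At κ = 0 this quotient is read as log 2.

It remains to locate α₊. Since X is (−1)-concave, 1/F is convex where F > 0. Hence

$$\frac1{F(\alpha_+)}\ge\frac{1+2k}{u}-\frac{2k}{u-2b}=\frac{u-2b-4kb}{u(u-2b)} .$$

By hypothesis u − 2b − 4kb ≥ u/2, so

$$F(\alpha_+)\le u+\frac{4kb\,u}{u-2b-4kb}\le u+8kb .$$

Therefore P(S ≥ u + 8kb, T < u) ≤ φ(α₊) ≤ bτ(k). ∎

### A.2 Proof of Lemma 4

Project X onto a plane through which both scores factor. The projection has density f = V^{−3}, with V convex. Affine changes of coordinates in this plane do not alter S or T.

*Step 1: in suitable coordinates,*

$$f(z)\le C_0(1+\|z\|)^{-3},\qquad C_0\text{ absolute}.\tag{7}$$

The function V is bounded by some V₀ on a disc Δ. If V(z) = r ≤ 1, then the disc (1−r)z + rΔ has probability at least r²·area(Δ)·(r(1+V₀))^{−3}. Since this is at most 1, we get m := inf V > 0.

Choose z₀ with V(z₀) ≤ 3m/2. The convex set {V ≤ 2m} contains (1−r)z₀ + rΔ for small r and has finite area, so it is bounded. By John's theorem we may assume that it contains the open unit disc and lies in the concentric closed disc of radius 2. In these coordinates π(2m)^{−3} ≤ 1.

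At distance 5 from z₀ we have V > 2m. By convexity, V(z) ≥ m(1 + ‖z−z₀‖/10) whenever ‖z−z₀‖ ≥ 5. Together with V ≥ m, this proves (7).

*Step 2: let f be any planar density with convex superlevel sets that satisfies (7). Every line with probability at least q on each side passes through the centre o of a disc of radius r on which f ≥ γ. The numbers r, γ > 0 and a bound on ‖o‖ depend only on q and C₀.*

Choose γ so that ∫ min{γ, C₀(1+‖z‖)^{−3}} dz ≤ q/2. The convex set {f ≥ γ} lies within distance (C₀/γ)^{1/3} of the origin. The line cuts it into two convex pieces, each of probability at least q/2 and hence of area at least q/(2C₀).

The inradius of a planar convex set is at least its area divided by its perimeter. So each piece contains a disc of a radius r depending only on q and C₀. A convex combination of the two discs is centred on the line.

*Step 3.* Normalize s and t to be unit linear forms, at angle θ ∈ [0,π]. Let {T ≥ u} = {t ≥ β}, and take the disc of Step 2 on the line t = β.

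For any α, the set {s ≥ α} △ {t ≥ β} contains a sector of angle θ with vertex o. If α ≤ s(o), it contains {s ≥ s(o), t < β}. Otherwise it contains {s ≤ s(o), t ≥ β}. Its probability is therefore at least γr²θ/2.

It now suffices to show that A ≤ Cθ. This is trivial for θ > π/4. For θ ≤ π/4, write t = s cos θ + y sin θ, with (s,y) orthonormal coordinates. For any β′ and fixed y, the events {t ≥ β′} and {s cos θ ≥ β′} differ on an interval of s of length |y| tan θ. By (5) and (7),

$$A\le C_0\tan\theta\int|y|(1+|y|)^{-3}dy=C_0\tan\theta\le C\theta. \qquad ∎$$

### A.3 Proof of Proposition 5

Put u_L = 16(k+1)A and a_j = a(u_j). Call an index j *low* if u_j ≤ u_L, *high* if it is not low and u_j > 1 − 16A, and *central* otherwise.

*Each central threshold forces a local disagreement.* For central j we have 16a_j ≤ u_j ≤ 1 − 16a_j. Apply Lemma 3 with parameter 1 in place of k and with b = a_j, first to (s,t) and then to (−s,−t). Since τ(1) ≤ 1/2, each of the events

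$$\{u_j\le S<u_j+8a_j,\ T<u_j\},\qquad\{u_j-8a_j\le S<u_j,\ T\ge u_j\}$$

has probability at least a_j/2. If v_j ≤ u_j, then h₀ > j ≥ h on the first event. If v_j > u_j, then h > j ≥ h₀ on the second. With I_j = [u_j − 8a_j, u_j + 8a_j], it follows that

$$P(h_0\ne h,\ S\in I_j)\ge a_j/2 .$$

*Covering.* Go through the central indices in order of decreasing a_j, keeping j whenever I_j is disjoint from the intervals already kept. The set J of kept indices satisfies

$$\sum_{j\in J}a_j\le2d .\tag{8}$$

Every central i can be assigned to some j ∈ J with a_j ≥ a_i and I_i ∩ I_j ≠ ∅. Then |u_i − u_j| ≤ 16a_j.

*Central indices.* For j ∈ J put ū_j = u_j + 16a_j and b_j = min{17a_j, A}. Then ū_j ≤ 1, and a(ū_j) ≤ b_j by the Lipschitz property. Also ū_j ≥ u_L ≥ 8(k+1)b_j. Give every i assigned to j the same new level,

$$u_i'=\bar u_j+8kb_j .$$

For all these i, the event {S ≥ u′_i, T < u_i} lies in {S ≥ ū_j + 8kb_j, T < ū_j}. By Lemma 3, the latter has probability at most b_jτ(k). Likewise, {S < u′_i, T ≥ u_i} lies in

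$$\{S<\bar u_j+8kb_j,\ T\ge\bar u_j\}\ \cup\ \{u_j-16a_j\le T<\bar u_j\}.$$

By (4), this union has probability at most 8kb_j + b_jτ(k) + 32a_j ≤ 136(k+1)a_j. By (8), the central indices contribute at most 34dτ(k) and 272d(k+1) to the two probabilities in (6).

*Low indices.* Set u′_i = u_L + 8kA. By Lemma 3 with b = A, their contribution to the first probability is at most Aτ(k). (If A = 0, the events concerned are null.) Their contribution to the second is at most P(S < u_L + 8kA) ≤ 24(k+1)A.

*High indices.* Set u′_i = +∞. The two contributions are 0 and at most 16A.

Adding the three groups gives (6). ∎

### A.4 Proof of Theorem 6

Let r* attain the minimum defining H.

Suppose first that e(h) > q/2, so that 1 ≤ 2ē/q. The constant classifier 1 then satisfies (i), the constant R satisfies its exchanged version, and the constant r* satisfies (ii).

Now suppose that e(h) ≤ q/2. Then h takes no value with probability above 1 − q/2, so one of its levels u_j lies in [q/4, 1 − q/4]. Up to a null set, {S ≥ v_j} △ {T ≥ u_j} is contained in {h₀ ≠ h}. Lemma 4, with q/4 in place of q, gives A ≤ Kd. Since d ≤ ē, we have N ≤ Kē in Proposition 5.

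(i) Let h′ = 1 + ♯{j : S ≥ u′_j}, which belongs to ℋ(ω) once its thresholds are sorted. By (6),

$$P(h'>h)\le N\tau(k),\qquad P(h'<h)\le N(k+1).$$

The claim follows from U(h′) ≤ U(h) + P(h′ > h) and D(h′) ≤ D(h) + P(h′ < h). Reversing the scores and the ranks gives the exchanged version.

(ii) Proposition 5, applied with scores and ranks reversed, gives levels u″_j such that

$$P\Big(\bigcup_j\{S<u_j'',\,T\ge u_j\}\Big)\le N\tau(k),\qquad P\Big(\bigcup_j\{S\ge u_j'',\,T<u_j\}\Big)\le N(k+1).\tag{9}$$

Use the level u′_j for j ≥ r* and the level u″_j for j < r*. The resulting member of ℋ(ω) is

$$h'=r^*+\sharp\{j\ge r^*:S\ge u_j'\}-\sharp\{j<r^*:S<u_j''\}.$$

Let 𝓑 be the union of the first events in (6) and (9), so that P(𝓑) ≤ 2Nτ(k). Outside 𝓑, the two counts above are at most (h − r*)₊ and (r* − h)₊ respectively. So h′ lies between r* and h there, and Definition 1 gives

$$W(Y,h')\le\max\{W(Y,h),W(Y,r^*)\}\le W(Y,h)+H .$$

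Moreover, outside 𝓑 we can have h′ ≠ h only on the second events in (6) and (9). On 𝓑 the cost is at most M. Hence

$$L_W(h')\le L_W(h)+2N\big(H(k+1)+M\tau(k)\big).$$

Choose k as in (2), with λ = M/H. The last term becomes 2NH(ψ_κ(M/H) + 1) ≤ 4NHψ_κ(M/H). ∎

### A.5 Proof of Theorem 8

*The predictors.* Let X = (s,y), with s uniform on [−1,1] and y ≥ 0 independent of s, where P(y > x) = τ(x)^{1−κ}. Then Ey = 1.

The density of y is (1−κ)(1−κx)^{1/κ−2} where 1 − κx > 0, read as e^{−x} for κ = 0. By Borell's criterion, X is κ-concave. On [0,1] this density is bounded below by an absolute constant.

Put B = k_λ/2 and ψ = ψ_κ(λ). By (3),

$$(\psi-1)/4\le B\le\psi\le2\sqrt\lambda .$$

By the choice of c, we may assume that B exceeds any given absolute constant. The hazard rate (1−κ)/(1−κx) of y is at least 1/x for x ≥ 1. Thus P(y > B) ≥ 2P(y > 2B) = 2/λ, and so P(B ≤ y ≤ 2B) ≥ 1/λ.

*The ranks.* For j = 1,…,n set

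$$\theta_j=(2B)^{j-1}\theta_1,\qquad\lambda_j=(2B)^{2j-2}\lambda,\qquad m_j=\frac{B\theta_j}{4\lambda_j},$$

where θ₁ > 0 is so small that Bθ_n ≤ 1/2. The rectangle [Bθ_j/2, Bθ_j] × [B,2B] has probability at least Bθ_j/(4λ). Choose inside it a set E_j of probability m_j.

Let Y = 1 if s < 0 or X ∈ ⋃E_j, and Y = 2 otherwise. Since m_{j+1} = m_j/(2B) and λ ≥ B²/4,

$$\sum_jm_j\le 2m_1\le 2\theta_1/B,\qquad\sum_{i>j}m_i\le m_j/B.\tag{10}$$

In particular, both ranks have probability at least 1/4.

*Good classifiers.* The rule h⁰ that gives rank 2 when s ≥ 0 has L₁(h⁰) ≤ 2θ₁/B.

The rule that gives rank 2 when s ≥ θ_j(y+1) is correct on E₁,…,E_j. It has D ≤ θ_j and, by (10), λ_jU ≤ θ_j/4. Hence min_ℋ L_{λ_j} ≤ 2θ_j.

*Each ratio needs its own slope.* If the coefficient of s in a classifier h is not positive, then P(h ≠ h⁰) ≥ 1/2. Otherwise h gives rank 2 when s ≥ θy + α, where the slope θ depends only on the score, and

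$$P(h\ne h^0)=\tfrac12E\min\{|\theta y+\alpha|,1\}.$$

Restricting the expectation to y ∈ [0,1], we find an absolute constant C₁ ≥ 2 such that P(h ≠ h⁰) < 1/C₁ implies

$$|\theta|+|\alpha|\le C_1P(h\ne h^0).$$

Let ε₀ = 1/(16C₁) and assume B ≥ 2/ε₀. By (10), P(h ≠ h⁰) ≤ e(h) + ε₀θ₁.

- If L₁(h) ≤ ε₀θ₁, then |θ| ≤ θ₁/8.
- If L_{λ_j}(h) ≤ ε₀Bθ_j, then |θ| + |α| ≤ Bθ_j/8. Since λ_jm_j = Bθ_j/4 > ε₀Bθ_j, the rule h gives rank 1 to some point of E_j. At that point Bθ_j/2 < θy + α and y ≤ 2B, so θ > θ_j/8.

The n+1 intervals [−θ₁/8, θ₁/8] and (θ_j/8, Bθ_j/8], j = 1,…,n, are disjoint. The slopes of any n scores therefore miss one of them. At the corresponding ratio λ′ ∈ {1, λ₁,…,λ_n}, every classifier using these scores costs more than ε₀B/2 ≥ ε₀ψ/16 times the optimum. Finally, λ′ ≤ λ(2ψ)^{2n−2}. ∎

### A.6 Proof of Theorem 10

A planar log-concave density with mean zero and identity covariance is at most Ce^{−c‖z‖} (see Klivans et al. 2009). Standardize X with a sample of polynomial size, so that its mean has norm at most 1 and its covariance has eigenvalues in [1/2,2]. Every orthogonal planar projection of X then satisfies a bound of the same form.

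Let h* minimize e, with unit score vector w and thresholds β^j, and put δ = e(h*). If δ > q/2, any output satisfies the theorem. Otherwise each hyperplane of h* has probability at least q/2 on both sides. Step 2 of A.2 thus applies to it in every plane containing w. Let r and γ be the constants of that step for the parameter q/4, and put c₁ = γr/16.

*The algorithm.* Fix a small η > 0. Given a unit vector ω, divide the space into slabs I = {iη ≤ ωᵀx < (i+1)η}, and let

$$m(I)=\max_j\ \min\{P(X\in I,\,Y\le j),\ P(X\in I,\,Y>j)\}.$$

From a sample, select a family Z of slabs that contains every slab with m(I) ≥ 2c₁η and no slab with m(I) < c₁η. With (X′,Y′) an independent copy of (X,Y), define

$$g(\omega)=\frac1\eta\sum_{I\in Z}E\big[(X-X')\,\mathrm{sign}(Y-Y');\ X,X'\in I\big].$$

Start from any unit vector v₀. For n = ⌈η^{−2}⌉ steps, set ω_i = v_i/‖v_i‖ and v_{i+1} = v_i + ĝ_i, where ĝ_i estimates g(ω_i) within η. If v_i = 0, take any unit vector as ω_i. Return the empirically best classifier among those with a score ±ω_i.

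Each estimate uses a fresh sample. Polynomial sample sizes suffice, by uniform convergence over intervals and by Chebyshev's inequality. We assume from now on that all estimates are accurate.

*The vector g.* Write s = ωᵀX and t = wᵀX = s cos θ + σy, where σ = sin θ and (s,y) are orthonormal coordinates. The law of y restricted to a slab has density at most Cηe^{−c|y|}. In particular P(X ∈ I) ≤ Cη, which gives ‖g‖ ≤ C and |ωᵀg| ≤ Cη.

Fix I ∈ Z. Let E_I denote expectation restricted to the event X,X′ ∈ I, and let δ_I = P(X ∈ I, Y ≠ h*(X)). Pairs in I with Y ≠ Y′ have probability at least 2c₁²η². Pairs in I with |y − y′| ≤ x have probability at most Cxη². So, for some c₂ > 0 depending only on q,

$$E_I\big[|y-y'|;\ Y\ne Y'\big]\ge2c_2\eta^2 .$$

Let 𝓜 be the event that h* misranks one of the two objects. By the Cauchy–Schwarz inequality,

$$2E_I\big[|y-y'|;\ \mathcal M\big]\le C\eta^{3/2}\delta_I^{1/2}\le c_2\eta^2+K\eta\delta_I .$$

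Since h* is monotone in t,

$$(t-t')\,\mathrm{sign}(Y-Y')\ge|t-t'|\,\big(1_{Y\ne Y'}-2\cdot1_{\mathcal M}\big).$$

Within a slab, |t − t′| differs from σ|y − y′| by at most η. Summing over Z gives

$$w^\top g\ge\sigma\,(c_2\,\eta\,\sharp Z-K\delta)-C\eta.\tag{11}$$

*A good iterate.* We have ‖v_{i+1}‖² ≤ ‖v_i‖² + Cη‖v_i‖ + C. Hence ‖v_n‖ ≤ C(√n + nη) ≤ Cnη, and some iterate satisfies wᵀg ≤ Cη. By (11), at that iterate

$$\sigma\le\sqrt\eta\qquad\text{or}\qquad\eta\,\sharp Z\le K(\delta+\sqrt\eta).\tag{12}$$

Changing the sign of ω if necessary, assume θ ≤ π/2.

Let (s_j,y_j) be the centre of the disc on the line t = β^j, and let K₁ bound the |y_j|. Choose a maximal family of thresholds at mutual distances greater than (2K₁ + r)σ, and let ℓ be its size. We claim that

$$\ell\sigma\le K(\delta+R\sqrt\eta).\tag{13}$$

This is clear if σ ≤ √η, so assume σ > √η. Since s_j cos θ = β^j − σy_j, the ℓ intervals |s − s_j| ≤ rσ/4 are disjoint. For small η, each contains at least rσ/(4η) slabs.

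In such a slab, the two regions r/4 < ±(y − y_j) < r/2 lie in the disc, on opposite sides of the line t = β^j. Each has probability at least γrη/4 = 4c₁η. The slab therefore belongs to Z or has δ_I ≥ 2c₁η. Counting slabs gives

$$\ell r\sigma/4\le\eta\,\sharp Z+\delta/(2c_1),$$

and (13) follows from (12).

*The error of that iterate.* Suppose θ ≤ π/4, and apply the thresholds β^j to the score s cos θ. The result differs from h* only if s cos θ is within σ|y| of some threshold. By maximality of the chosen family, for fixed y this confines s to a set of length at most Kℓσ(1 + |y|). The disagreement therefore has probability at most Kℓσ. For θ > π/4 the same bound is trivial.

By (13), min_{ℋ(ω)} e ≤ K(δ + R√η). Taking η = (ε/(KR))² proves the first assertion.

Under the weaker assumption on the ranks, one threshold of h* has probability at least q/4 on both sides, as in A.4. The slab count applied to that threshold alone gives σ ≤ K(δ + √η). The disagreement in the last step is at most CRσ, which proves the second assertion. ∎
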